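\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\RR}{\mathbb R}

\begin{document}
\title{On the Least Order of Near-Optimal Linear Controllers for the Irregular Output Feedback LQ Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhang treat the irregular output feedback linear quadratic (LQ) problem by feedback from an $n$-dimensional Kalman filter. We study how much of this filter can be discarded. The plant has constant coefficients, the horizon is finite, and the Gaussian initial state and the sensor noise are nondegenerate. Controllers are linear, strictly proper and time-varying, with no common bound on their gains. Under a minimality condition, the least order that approaches the optimal cost is $\max\{\rank C,\,n-\sigma+k\}$. Here $C$ is the output matrix, $\sigma$ counts the directions in which the state can be moved at vanishing cost, and $k$ is an explicit rank, which is zero in the class of Xu and Zhang. Every smaller order loses a fixed positive amount, whatever the gains. Without minimality we obtain two-sided bounds. Above an explicit order, the best fixed-order cost is the value of a convex sensor scheduling problem. We also show that an idle subsystem of the plant can serve as controller memory.
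\end{abstract}

\section{Introduction}

The classical solution of the output feedback LQ problem contains a Kalman filter, so it has as many states as the plant. The search for smaller controllers has a long history. Necessary conditions for the best controller of a fixed order were derived in \cite{HB}, the loss caused by controller reduction was bounded in \cite{RZFL}, and a general memory-limited formulation was given in \cite{TK}. In singular problems, the standard reduced-order observers and their duals save one state for each noise-free measurement or cost-free input \cite{Lu,SSC}.

When the control weight is singular, the Riccati equation may be irregular in the sense of \cite{ZX1,ZX2}. Xu and Zhang \cite{XZ} took up this case with noisy measurements. They replaced the terminal cost by a penalty on the terminal mean and gave a controller that feeds back the full Kalman estimate. The full filter is also used in \cite{CGP} to steer the terminal covariance. This leads us to ask how far the Kalman feedback form can be improved when some inputs are free.

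The saving can be large, as the following example shows. Consider
\begin{gather*}
dx_i=x_{i+1}dt\quad(i<n),\qquad dx_n=u\,dt+dw,\\
dy=x_1dt+dv,\qquad J=E|x(T)|^2,
\end{gather*}
with a centered initial state. The infimum of $J$ is the mean square error of the Kalman filter, whose gain we denote by $L(t)$. Let a scalar $\xi$ integrate $dy$ over a short period. Then displace the plant state by $-L(t)\xi$ with a much shorter input pulse, clear $\xi$, and repeat. In the limit the plant state itself obeys the error equation of the filter. One controller state therefore suffices for every $n$.

In this paper we treat arbitrary constant plant matrices and positive semi-definite weights, for both the classical cost and the cost of \cite{XZ}. We assume a nondegenerate Gaussian initial state and nondegenerate sensor noise. Let $q^*$ be the least order of linear time-varying controllers that come arbitrarily close to the optimal cost. The results are as follows.
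\begin{enumerate}
\item Above an explicit order, the best cost of order $q$ equals the best cost of reading only $q$ sensor directions at a time. The latter is a convex problem (Theorem \ref{t1}).
\item We bound $q^*$ from both sides. If the Kalman controller is minimal in the sense of Section \ref{s3}, the bounds meet at $\max\{\rank C,n-\sigma+k\}$ (Theorem \ref{t2}).
\item Attaching a decoupled, cost-free, controllable and observable subsystem with $c$ states lowers the memory term $n-\sigma+k$ by $c$. For minimal problems we find the resulting order exactly (Theorem \ref{t3}).
\item In the class of \cite{XZ}, with a nonzero control weight and $\sigma<n$, minimality is generic and $q^*=\max\{\rank C,n-\sigma\}$. With their cost, one sensor and one free input, \emph{attaining} the optimum generically requires at least $n/2$ states, even when $q^*=1$ (Theorem \ref{t4}).
\end{enumerate}

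Several ingredients are known. The device in the example is that of periodic output feedback and generalized hold functions \cite{CL,Ka}. The subspace and Riccati equation of Section \ref{s3} come from singular control and almost invariant subspaces \cite{CA,HS,Wi,WKS}. Sensor scheduling and its relaxation by fast switching appear in \cite{At,LFD}. Passing information through the plant is familiar from decentralized control \cite{AM}, and the count behind the bound $n/2$ resembles that for dynamic covers \cite{WM}. To the best of our knowledge, the new points are a lower bound that holds uniformly over all gains and all time variation, and a construction that meets it.

Section \ref{s2} formulates the problem. Section \ref{s3} collects the preliminaries, Section \ref{s4} proves the results, and Section \ref{s5} concludes.

\emph{Notation.} A prime denotes transposition and $\dag$ the Moore--Penrose inverse. We write $M>0$ ($M\ge0$) for a positive definite (semi-definite) matrix. Time arguments are often omitted.

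\section{Problem Formulation}\label{s2}

On $[0,T]$, consider the system
\begin{equation}\label{sys}
dx=(Ax+Bu)dt+D\,dw,\qquad dy=Cx\,dt+dv,
\end{equation}
where $x,w\in\RR^n$, $u\in\RR^m$, $y,v\in\RR^s$, and the matrices are constant. The standard Brownian motions $w,v$ and the initial state are independent, and $x(0)$ is Gaussian with covariance $\Sigma_0>0$. An invertible coefficient of $dv$ can be removed by rescaling $y$. The cost is
\begin{equation}\label{cost}
J(u)=E\int_0^T(x'Qx+u'Ru)dt+[Ex(T)]'H[Ex(T)]+\tr[H_1\Cov x(T)],
\end{equation}
with $Q,R,H,H_1\ge0$. The choice $H_1=0$ gives the cost of \cite{XZ}, and $H_1=H$ gives the classical cost.

A control is admissible if it is square integrable and adapted to the filtration $\mathcal Y_t$ generated by the output of the uncontrolled plant. Let $J^*$ be the infimum of $J$ over admissible controls. A \emph{controller of order $q$} is
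\begin{equation}\label{ctl}
d\xi=A_c(t)\xi\,dt+B_c(t)dy,\qquad u=C_c(t)\xi+u_0(t),\qquad \xi(0)=0\in\RR^q,
\end{equation}
with deterministic, bounded, measurable coefficients. The bound may depend on the controller. Every such controller produces an admissible control. Let $J_q$ be the infimum of $J$ over controllers of order $q$.

\textbf{Problem (Order):} Determine $J_q$ and $q^*=\min\{q:J_q=J^*\}$.

The cost (\ref{cost}) is the sum of a functional of $Eu$ and a functional of $u-Eu$. The term $u_0$ can make $Eu$ any bounded function, and it does not affect $u-Eu$. The first functional therefore contributes the same infimum to $J_q$ and to $J^*$. We drop this common constant and assume from now on that $Ex(0)=0$, $u_0=0$ and $Eu=0$. The terminal cost becomes $E[x'(T)H_1x(T)]$.

The estimate $\hat x(t)=E[x(t)|\mathcal Y_t]$ and the error $\tilde x=x-\hat x$ satisfy
\begin{align}
d\hat x&=(A\hat x+Bu)dt+L\,d\nu,\qquad d\nu=dy-C\hat x\,dt,\label{kf}\\
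d\tilde x&=(A-LC)\tilde x\,dt+D\,dw-L\,dv,\label{err}
\end{align}
where $L=\hat PC'$ and
\[
\dot{\hat P}=A\hat P+\hat PA'+DD'-\hat PC'C\hat P,\qquad \hat P(0)=\Sigma_0.
\]
The innovation $\nu$ is a Brownian motion. Neither $\nu$ nor $\tilde x$ depends on the control. The error $\tilde x(t)$ is independent of $\mathcal Y_t$ and has covariance $\hat P(t)>0$.

We shall also attach to (\ref{sys}) an \emph{idle subsystem of order $c$}. This is a second system of the form (\ref{sys}), with matrices $A_b,B_b,C_b,D_b$ and state $x_b\in\RR^c$, which is controllable and observable. It has its own input $u_b$, its own output $y_b$, and independent noises and initial state. Neither $x_b$ nor $u_b$ appears in the cost. The controller may then use both outputs and both inputs. We write $J_{q,c}$ and $q_c^*$ for the resulting quantities, so that $J_{q,0}=J_q$.

\section{Preliminaries on the Irregular LQ Problem}\label{s3}

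Let $\cS$ be the smallest subspace such that
\[
B\ker R\subseteq\cS,\qquad A(\cS\cap\ker Q)\subseteq\cS .
\]
This is the strongly reachable subspace of \cite{HS}. Put
\[
\cR=\cS\cap\ker Q,\qquad \sigma=\dim\cS,\qquad \rho=\dim\cR .
\]
The next two lemmas are versions of classical facts \cite{CA,HS,Wi,WKS}. We prove them in the form needed here.

\begin{lemma}\label{pulse}
Let $b\in\cS$ and $\varepsilon>0$. Some bounded input with values in $\ker R$ steers $\dot\phi=A\phi+Bu$ from $\phi(0)=0$ so that $|\phi(\varepsilon)-b|\le\varepsilon$ and $\int_0^\varepsilon\phi'Q\phi\,dt\le\varepsilon$.
\end{lemma}

\emph{Proof.} The vectors $b$ with this property for all $\varepsilon$ form a subspace, since a short pulse can be preceded by zero input. Short constant pulses show that this subspace contains $B\ker R$.

Suppose it contains $b$ and $Qb=0$. Jump by $b/h$, wait for a time $h$, and jump by $-b/h$. The displacement $(e^{Ah}-I)b/h$ tends to $Ab$. During the wait, $Q^{1/2}e^{At}b/h$ is bounded, so the cost is $O(h)$. For fixed $h$, both jumps can be replaced by pulses with arbitrarily small error. Hence the subspace contains $Ab$, and so it contains $\cS$. \hfill$\blacksquare$

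Choose an $n\times(\sigma-\rho)$ matrix $N$ with $\cS=\cR\oplus\Range N$ and $N'QN=I$. Let $F$ be $H_1^{1/2}$ followed by the orthogonal projection onto $H_1^{1/2}\cS$, and let $H_0=H_1-F'F$. Then $H_0\ge0$, $H_0\cS=0$ and $F\cS=\Range F$. Consider the Riccati equation
\begin{equation}\label{ric}
\begin{gathered}
\dot P+A'P+PA+Q=K'RK+\Gamma'\Gamma,\qquad P(T)=H_0,\\
K=-R^\dag B'P,\qquad \Gamma=N'(Q+A'P).
\end{gathered}
\end{equation}

\begin{lemma}\label{square}
Equation (\ref{ric}) has a solution $P\ge0$ on $[0,T]$, and
\begin{equation}\label{ann}
P\cS=0,\qquad K\cS=0,\qquad \Gamma\cR=0,\qquad \Gamma N=I .
\end{equation}
Let $J^0=\tr[P(0)\Sigma_0]+\int_0^T\tr(D'PD)dt$. Then
\begin{equation}\label{sq}
J(u)=J^0+E\|z\|^2,\qquad z=\big(R^{1/2}(u-Kx),\ \Gamma x,\ Fx(T)\big),
\end{equation}
where the norm is that of $L^2(0,T)\times L^2(0,T)\times\RR^n$. This identity remains true if $x$ also makes finitely many adapted, square integrable, uncharged jumps with values in $\cS$.
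\end{lemma}

\emph{Proof.} Equation (\ref{ric}) belongs to the regular deterministic LQ problem with dynamics $\dot x=A(x+Na)+B(R^\dag)^{1/2}b$, inputs $a,b$, running cost $(x+Na)'Q(x+Na)+|b|^2$, and terminal weight $H_0$. So $P\ge0$ exists.

Starting in $\cS$, take $a=-N'Qx$ and $b=0$. Then $x+Na\in\cR$, the state stays in $\cS$, and the cost is zero. Thus $P\cS=0$, and the rest of (\ref{ann}) follows. In particular $PB\ker R=0$, so $PB=-K'R$. It\^o's formula for $x'Px$ now gives (\ref{sq}). Jumps in $\cS$ do not change $x'Px$. \hfill$\blacksquare$

\begin{remark}\label{rem1}
The solvability condition of \cite{XZ} requires a symmetric solution $X$ (there $P+P_1$) of $\dot X+A'X+XA+Q=XBR^\dag B'X$ with $XB\ker R=0$. If $Xb\equiv0$, this equation gives $(XA+Q)b=0$, hence $Qb=0$ and $XAb\equiv0$. By induction, $Q$ vanishes on the controllable subspace of the free inputs. For constant coefficients, the class of \cite{XZ} therefore has $\cS=\cR$ equal to that subspace, and $N$ and $\Gamma$ are absent. We use no result of \cite{XZ} below.
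\end{remark}

For a path $e$ and a covariance function $\Sigma$, define
\begin{align*}
\cZ e&=\big(-R^{1/2}Ke,\ \Gamma e,\ Fe(T)\big),\\
\cJ(\Sigma)&=J^0+\int_0^T\tr[(K'RK+\Gamma'\Gamma)\Sigma]dt+\tr[F'F\Sigma(T)].
\end{align*}
Thus $\cJ(\Cov e)=J^0+E\|\cZ e\|^2$ for a centered process $e$. Since $\tilde x(t)$ is independent of $\mathcal Y_t$, (\ref{sq}) gives $J(u)=\cJ(\hat P)+\delta$, where
\begin{equation}\label{excess}
\delta=E\|z-\cZ\tilde x\|^2=E\int_0^T\big(|R^{1/2}(u-K\hat x)|^2+|\Gamma\hat x|^2\big)dt+E|F\hat x(T)|^2 .
\end{equation}

We now introduce the integers that govern the order. By (\ref{ann}), $M=I-N\Gamma$ is a projector onto $\ker\Gamma$ with $M\cS=\cR$. Hence $AM+BK$ leaves $\cS$ invariant. Let
\[
dx^\circ=(AM+BK)x^\circ dt+L\,d\nu,\qquad x^\circ(0)=0,\qquad S(t)=\Cov\big(M(t)x^\circ(t)\big).
\]
Let $\Psi$ be the transition matrix of $A-LC$, and define
\[
O_ta=\cZ\big(1_{[t,T]}\Psi(\cdot,t)a\big),\qquad a\in\RR^n .
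\]
The operator $O_t$ gives the later effect of an estimation error made at time $t$. With maxima over $0<t<T$, put
\begin{align*}
r_L&=\max_t\rank(O_tL),& r_K&=\max_t\rank(KS),\\
k&=\max_t\rank(\Gamma L),& \mu&=\max_t\dim O_t(\cR+\Range S+\Range L).
\end{align*}
By continuity, each maximum is attained on an open set of times.

We call the problem \emph{minimal} if, for some $t\in(0,T)$,
\begin{equation}\label{min}
O_t\text{ is injective}\qquad\text{and}\qquad \Range\Cov x^\circ(t)+\cS=\RR^n .
\end{equation}
In words, the Kalman controller is observable, and it is reachable modulo $\cS$. Both conditions say that a determinant analytic in $t$ is nonzero, so they then hold for all but finitely many $t$. At those times $\cR+\Range S=\ker\Gamma$. Using $\hat P>0$ and $KM=K$, we find for a minimal problem that
\begin{equation}\label{minval}
r_L=\rank C,\qquad r_K=\max_t\rank K,\qquad \mu-\rho=n-\sigma+k .
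\end{equation}

\section{Solution to Problem (Order)}\label{s4}

The solution has two steps. The first constructs controllers of low order that imitate a given observer. The second derives restrictions that no choice of gains can avoid.

\begin{lemma}\label{up}
Let $q,c\ge0$, with $q\ge1$ if $c>0$. Let $\Lambda(t)$ be a bounded measurable $n\times s$ gain such that, for $0<t<T$,
\begin{equation}\label{ranks}
\rank\Lambda\le q,\qquad \rank K\le q,\qquad n-\sigma+\rank(\Gamma\Lambda)\le q+c .
\end{equation}
Then $J_{q,c}\le\cJ(\Cov e)$, where
\begin{equation}\label{obs}
de=(A-\Lambda C)e\,dt+D\,dw-\Lambda\,dv,\qquad e(0)=x(0).
\end{equation}
\end{lemma}

\emph{Proof.} We first allow the controller an ideal register $\eta\in\RR^c$ and instantaneous jumps. These are removed in Step 4.

\emph{Step 1: choice of coordinates.} Approximate the triple $(\Lambda,K,\Gamma)$, boundedly and almost everywhere, by step functions $(\bar\Lambda,\bar K,\bar\Gamma)$ whose values are values of the triple. These satisfy (\ref{ranks}) and the last three identities of (\ref{ann}).

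On an interval of constancy, put $\mathcal V=\ker\bar\Gamma+\Range\bar\Lambda$. Then $\cR\subseteq\mathcal V$ and
\[
p:=\dim(\mathcal V/\cR)=n-\sigma+\rank(\bar\Gamma\bar\Lambda)\le q+c .
\]
Since $\bar K\cR=0$ and $\rank\bar K\le q$, the space $\mathcal V\cap\ker\bar K$ contains $\max\{p-q,0\}$ vectors independent modulo $\cR$. Pad them with zero columns to form an $n\times c$ matrix $V_2$.

Factor $\bar\Lambda=V_1\Lambda_0$, where $V_1$ has $q$ columns, all in $\mathcal V$. After an arbitrarily small change of these columns within $\mathcal V$, the matrix $V=[V_1\ V_2]$ satisfies $\Range V+\cR=\mathcal V$. We keep the notation $\bar\Lambda=V_1\Lambda_0$ for the changed gain.

Every vector is congruent modulo $\cS$ to a vector of $\ker\bar\Gamma$. The latter is congruent modulo $\cR\subseteq\ker\bar\Gamma$ to a vector of $\Range V$. Hence there is a projector $\Pi$ with
\[
\ker\Pi=\cS,\qquad \Range\Pi\subseteq\Range V\cap\ker\bar\Gamma .
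\]
Write $\Pi=VW$.

\emph{Step 2: a controller with jumps.} Let $\chi=(\xi,\eta)$, $\chi(0)=0$ and $\bar x=V\chi$. Divide each interval of constancy into steps of a small length $h$. Within a step, use
\[
d\xi=\Lambda_0dy,\qquad d\eta=0,\qquad u=\bar KV_1\xi .
\]
Thus $d\bar x=\bar\Lambda\,dy$ and $u=\bar K\bar x$. At the end of the step, form $x^\sharp=[I+h(A+B\bar K-\bar\Lambda C)]\bar x$ and make the jumps
\begin{equation}\label{jump}
x\leftarrow x+(\Pi-I)x^\sharp,\qquad \chi\leftarrow Wx^\sharp .
\end{equation}
If a new interval of constancy begins there, use its $\Pi$ and $W$. Finally, at time $T$, add to $x$ a vector $\Delta_T\bar x$, where $\Range\Delta_T\subseteq\cS$ and $F\Delta_T=-F$. This is possible because $F\cS=\Range F$. All jumps of $x$ lie in $\cS$, so (\ref{sq}) applies.

\emph{Step 3: its cost.} Put $\bar e=x-\bar x$, evaluated at $T$ before the last jump. Within an interval of constancy, the values just after consecutive jumps (\ref{jump}) satisfy
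\begin{align*}
\bar e_{i+1}&=\bar e_i+h(A-\bar\Lambda C)\bar e_i+D\,\Delta w_i-\bar\Lambda\,\Delta v_i+\epsilon_i,\\
\bar x_{i+1}&=\bar x_i+\Pi\big[h(A+B\bar K)\bar x_i+\bar\Lambda(hC\bar e_i+\Delta v_i)\big]+\bar\epsilon_i .
\end{align*}
The remainders have $L^2$ norm $O(h^{3/2})(1+\|(\bar e_i,\bar x_i)\|_{L^2})$. This is a perturbed Euler scheme, and the motion within a step is $O(h^{1/2})$ in $L^2$. By the discrete Gronwall inequality, the processes converge in mean square as $h\to0$.

In the limit, $\bar e$ solves (\ref{obs}) with gain $\bar\Lambda$, and $\bar\Gamma\bar x=0$. Modulo $\cS$, the limit $\bar x$ has no jumps and obeys
\[
d\bar x=[A(I-N\bar\Gamma)+B\bar K]\bar x\,dt+\bar\Lambda(C\bar e\,dt+dv).
\]
The matrix in brackets preserves $\cS$. So the second moments of $\bar x$ modulo $\cS$ are bounded independently of $\Pi$ and of the step approximation. The limit of $z$ is
\[
\cZ\bar e+\big(R^{1/2}(\bar K-K)\bar x,\ (\Gamma-\bar\Gamma)\bar x,\ 0\big).
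\]
By (\ref{ann}), both $\bar K-K$ and $\Gamma-\bar\Gamma$ vanish on $\cS$. Refining the approximations of Step 1 therefore makes the cost tend to $\cJ(\Cov e)$.

\emph{Step 4: realization in the form (\ref{ctl}).} Fix a controller from Step 2. It makes finitely many jumps $(x,\chi)\leftarrow(x+\Delta\chi,U\chi)$ with $\Range\Delta\subseteq\cS$. Its cost is continuous in the matrices $U$, so we may take them invertible. Each jump is then a finite composition of the moves
\begin{align*}
\text{(a)}\ \ &\xi\leftarrow G\xi,\ \ G\text{ invertible}; & \text{(b)}\ \ &x\leftarrow x+b\,\xi_j,\ \ b\in\cS;\\
\text{(c)}\ \ &\eta\leftarrow\eta+G\xi; & \text{(d)}\ \ &\xi\leftarrow\xi+G\eta .
\end{align*}
Indeed, when $c>0$ we have $q\ge1$, and commutators of (c) and (d) give the elementary shears among the coordinates of $\eta$. So (a), (c) and (d) generate all invertible maps of $\chi$. A jump of $x$ proportional to a coordinate of $\eta$ is obtained by swapping that coordinate into $\xi$, using (b), and swapping back.

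Move (a) needs no action, because it can be absorbed into all later coefficients as a change of coordinates. Give every other move its own time slot of length $\varepsilon$, during which the ordinary operation of the controller is suspended. The slots for time $T$ are placed just before $T$.

For (b), freeze $\xi$ and apply $\xi_j$ times the pulse of Lemma \ref{pulse}. For (c) and (d), realize the register as $\eta=\theta e^{-A_bt}x_b(t)$ with a small $\theta>0$. On a slot $I$, use respectively
\begin{align*}
u_b&=\theta^{-1}\Omega(t)\xi,\quad d\xi=0,&&\text{where }\int_Ie^{-A_bt}B_b\Omega(t)\,dt=G,\\
d\xi&=\theta\,\Omega(t)\,dy_b,\quad u_b=0,&&\text{where }\int_I\Omega(t)C_be^{A_bt}\,dt=G .
\end{align*}
Bounded functions $\Omega$ exist by controllability and observability. At all other times $u_b=0$ and $y_b$ is ignored.

In the variables $(x,\xi,\eta)$, the closed-loop drift does not depend on $\theta$. The initial state and the noises of the idle subsystem enter with the factor $\theta$. Let first $\theta\to0$ and then $\varepsilon\to0$. The transition over each slot tends to the intended move, and the noise and running cost accumulated in the slot tend to zero. There are finitely many slots, so the cost tends to that of the controller with jumps. \hfill$\blacksquare$

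Taking $q=n$, $c=0$ and $\Lambda=L$ shows that $J^*=\cJ(\hat P)$. Hence $\delta$ in (\ref{excess}) equals $J(u)-J^*$.

We turn to the lower bound. Near-optimal controllers need not converge, and they may make the plant state arbitrarily large along $\cR$. The proof therefore works with closed-loop responses and projects out these directions.

\begin{lemma}\label{low}
If $J_q=J^*$, then $q\ge\max\{r_L,\ r_K,\ \mu-\rho\}$.
\end{lemma}

\emph{Proof.} Fix a controller of order $q$. Let $O_t^xa+O_t^\xi b$ be the output $z$ of the noise-free closed loop started from $(x,\xi)=(a,b)$ at time $t$, extended by zero before $t$. We derive three estimates.

First, the coefficient of $dv(t)$ in $z$ is $O_t^\xi B_c$. By (\ref{err}), its coefficient in $\cZ\tilde x$ is $-O_tL$. The It\^o isometry gives, in the Hilbert--Schmidt norm,
\begin{equation}\label{e1}
\delta\ge\int_0^T\|O_t^\xi B_c+O_tL\|^2dt .
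\end{equation}

Second, restrict $z-\cZ\tilde x$ to $[t,T]$, including the terminal component, and condition on the initial state and both noises up to time $t$. The conditional mean is $O_t^xx(t)+O_t^\xi\xi(t)-O_t\tilde x(t)$. Since $\tilde x(t)$ is independent of $(\hat x(t),\xi(t))$, for every $t$ we have
\begin{equation}\label{e2}
\delta\ge E\|(O_t^x-O_t)\tilde x(t)\|^2+E\|O_t^x\hat x(t)+O_t^\xi\xi(t)\|^2 .
\end{equation}

Third, (\ref{kf}) gives
\[
\frac{d}{dt}(\hat x-x^\circ)=(AM+BK)(\hat x-x^\circ)+AN\Gamma\hat x+B(u-K\hat x).
\]
By (\ref{excess}), the forcing is the sum of a term in $B\ker R\subseteq\cS$ and a term of squared $L^2$ norm $O(\delta)$. The matrix $AM+BK$ preserves $\cS$. Using $\hat x=M\hat x+N\Gamma\hat x$ and $M\cS=\cR$, we obtain
\begin{equation}\label{e3}
\hat x=Mx^\circ+x_{\cR}+f,\qquad x_{\cR}(t)\in\cR,\qquad E\int_0^T|f|^2dt\le C_0\delta,
\end{equation}
where $C_0$ does not depend on the controller.

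Now take a sequence of controllers of order $q$ with $\delta\to0$. By (\ref{excess}), (\ref{e1})--(\ref{e3}) and $\hat P>0$, a subsequence satisfies, for almost every $t$,
\[
O_t^\xi B_c\to-O_tL,\qquad O_t^x\to O_t,
\]
and, in mean square,
\[
f\to0,\qquad O_t^x\hat x+O_t^\xi\xi\to0,\qquad R^{1/2}(C_c\xi-KMx^\circ)\to0 .
\]
The first limit gives $\rank(O_tL)\le q$. The last gives $\rank(KS)\le q$, since $\Range K\subseteq\Range R$.

Let $\pi$ be the orthogonal projector onto $O_t^x\cR+\Range O_t^\xi$. It varies along the sequence, but its rank is at most $\rho+q$. The first two limits show that $(I-\pi)O_t\to0$ on $\Range L$ and on $\cR$. Moreover, $I-\pi$ annihilates $O_t^xx_{\cR}$ and $O_t^\xi\xi$ exactly, however large they are. Thus
\[
(I-\pi)O_t^xMx^\circ=(I-\pi)\big(O_t^x\hat x+O_t^\xi\xi-O_t^xf\big)\to0
\]
in mean square. It follows that $(I-\pi)O_t\to0$ on $\Range S$ as well.

So $\pi$ is eventually injective on the fixed finite-dimensional space $O_t(\cR+\Range S+\Range L)$, whose dimension is therefore at most $\rho+q$. The three rank bounds hold for almost every $t$, and the maxima defining $r_L,r_K,\mu$ are attained on open sets. \hfill$\blacksquare$

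We can now compute $J_q$ above a threshold. For a measurable symmetric $s\times s$ function $\Theta(t)\ge0$, let
\[
\dot\Sigma_\Theta=A\Sigma_\Theta+\Sigma_\Theta A'+DD'-\Sigma_\Theta C'\Theta C\Sigma_\Theta,\qquad\Sigma_\Theta(0)=\Sigma_0 .
\]

\begin{theorem}\label{t1}
The problem
\begin{equation}\label{sched}
\hat J_q=\min\{\cJ(\Sigma_\Theta):\ 0\le\Theta(t)\le I,\ \tr\Theta(t)\le q\}
\end{equation}
is convex and has a minimizer. For every $q$, $J_q\ge\hat J_q$. Equality holds if $q\ge n-\rho$, and it holds for all $q$ if $\sigma=n$.
\end{theorem}

\emph{Proof.} Let $X_t$ be the linear map from the normalized initial state and the process noise to the uncontrolled state at time $t$. Then $\Sigma_\Theta(t)$ is the conditional covariance for the sensor $\Theta^{1/2}Cx\,dt+dv$, so
\[
\Sigma_\Theta(t)=X_t\Big(I+\int_0^tX_\tau^*C'\Theta(\tau)CX_\tau\,d\tau\Big)^{-1}X_t^* .
\]
Operator inversion is convex, so (\ref{sched}) is convex. The functions $\Sigma_\Theta$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and uniqueness, weak* convergence of $\Theta$ implies uniform convergence of $\Sigma_\Theta$. The constraint set is weak* compact, so a minimizer exists.

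Given a controller, let $\Theta=B_c^\dag B_c$, an orthogonal projector of rank at most $q$. The control is a causal function of $\Theta\,dy+(I-\Theta)dv_1$, where $v_1$ is an auxiliary independent Brownian motion. The filtering error covariance for this observation is $\Sigma_\Theta$. By (\ref{sq}), $J\ge\cJ(\Sigma_\Theta)\ge\hat J_q$.

Conversely, let $\Theta(t)$ be an orthogonal projector of rank at most $q$, and put $\Lambda=\Sigma_\Theta C'\Theta$. Then (\ref{obs}) has covariance $\Sigma_\Theta$. We have $\rank K\le n-\sigma$ and $\rank(\Gamma\Lambda)\le\min\{\sigma-\rho,q\}$. So either hypothesis gives (\ref{ranks}) with $c=0$, and Lemma \ref{up} yields $J_q\le\cJ(\Sigma_\Theta)$.

Finally, diagonalization shows that $\{0\le\Theta\le I,\ \tr\Theta\le q\}$ is the convex hull of these projectors. By fast switching, every feasible function in (\ref{sched}) is a weak* limit of projector-valued ones. Hence $J_q\le\hat J_q$. \hfill$\blacksquare$

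The main result identifies the least order.

\begin{theorem}\label{t2}
For every problem (\ref{sys})--(\ref{cost}),
\[
\max\{r_L,\ r_K,\ \mu-\rho\}\ \le\ q^*\ \le\ \max\{r_L,\ n-\sigma+k\}.
\]
If the problem is minimal, then
\[
q^*=\max\{\rank C,\ n-\sigma+k\}.
\]
\end{theorem}

\emph{Proof.} The lower bound is Lemma \ref{low}. For the upper bound, let $\Theta(t)$ be the orthogonal projector onto $(\ker O_tL)^\perp$, and put $\Lambda=L\Theta$. Then (\ref{ranks}) holds with $c=0$ and $q=\max\{r_L,n-\sigma+k\}$. Subtracting (\ref{err}) from (\ref{obs}) gives
\[
d(e-\tilde x)=(A-LC)(e-\tilde x)dt+(L-\Lambda)(Ce\,dt+dv).
\]
Therefore $\cZ e-\cZ\tilde x=\int_0^TO_tL(I-\Theta)(Ce\,dt+dv)=0$, and Lemma \ref{up} gives $J_q=J^*$. For a minimal problem the two bounds agree by (\ref{minval}). \hfill$\blacksquare$

\begin{remark}
For a minimal regular problem, $\sigma=k=0$ and no state can be saved. In an irregular problem, one free input can save many states. For instance, let $m=s=1$, $R=0$ and $Q=gg'$, where $g'x$ has finite relative degree $r$. Then $\cS$ is spanned by $B,\dots,A^{r-1}B$, and $q^*\le n-r+1$.
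\end{remark}

An idle subsystem carries no information about the plant and does not change the optimal cost. It can nevertheless lower the order.

\begin{theorem}\label{t3}
Let $C\ne0$ and attach an idle subsystem of order $c$. Then
\[
q_c^*\le\max\Big\{\rank C,\ \max_t\rank K(t),\ n-\sigma+k-c\Big\},
\]
where the right side refers to the original problem. Equality holds if the original problem is minimal.
\end{theorem}

\emph{Proof.} For the combined plant, $\cS$ and $\cR$ become $\cS\oplus\RR^c$ and $\cR\oplus\RR^c$. The matrix $P$ is extended by zero, the filter is block diagonal, and $O_t$ ignores the idle coordinates. Hence $J^*$, $r_L$, $r_K$ and $\mu$ are unchanged, while $\rho$ becomes $\rho+c$. Lemma \ref{up} with $\Lambda=L$ gives the inequality. Lemma \ref{low} for the combined plant, together with (\ref{minval}) for the original one, gives equality. \hfill$\blacksquare$

\begin{remark}
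Consider a minimal regular problem with one input, one output and $n\ge2$ states. By itself it needs order $n$. With an idle chain of $n-1$ noisy integrators attached, order one suffices. With $n-2$ integrators it does not.
\end{remark}

Finally we return to the class of \cite{XZ}. Fix $T$, the dimensions, a weight $R\ne0$ and a subspace $\cS_0\ne\RR^n$, with $\cS_0=0$ if $R>0$. Consider all data $(A,B,C,D,Q_1,\Sigma_0,H_1)$ with
\begin{equation}\label{fam}
A\cS_0\subseteq\cS_0,\quad B\ker R\subseteq\cS_0,\quad Q=Q_1'Q_1,\quad Q_1\cS_0=0,\quad\Sigma_0>0,
\end{equation}
where $Q_1$ is $n\times n$. Either $H_1=0$ throughout, or $H_1$ ranges over the positive definite matrices. Each of these two families is a connected open subset of a vector space. By Remark \ref{rem1}, every problem of Section \ref{s2} in the class of \cite{XZ} with $R\ne0$ and $\sigma<n$ belongs to such a family. A property is \emph{generic} if it holds outside the zero set of a nonzero real analytic function of the data.

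\begin{theorem}\label{t4}
(i) For generic data in (\ref{fam}), $\cS=\cR=\cS_0$, the problem is minimal, and
\[
q^*=\max\{\rank C,\ n-\sigma\}.
\]
(ii) Suppose also that $H_1=0$, $s=1$ and $\dim\ker R=1$. For generic data, every controller (\ref{ctl}) with $J=J^*$ has order at least $n/2$.
\end{theorem}

\emph{Proof.} (i) Generically the free inputs control all of $\cS_0$, so $\cS=\cR=\cS_0$ and $k=0$. Define $F$, $P$, $O_t$ and $x^\circ$ on the whole family by using $\cS_0$ in place of $\cS$. At $t=T/2$, the determinants of $O_t^*O_t$ and $\Cov x^\circ(t)$ are analytic in the data. It suffices to find one point where both are nonzero.

Let $A$ be block diagonal with respect to $\cS_0\oplus\cS_0^\perp$. Take the first block symmetric with distinct negative eigenvalues, and the second skew-symmetric with simple eigenvalues. Choose $g$ so that $(A,g)$ is controllable and $(A,g')$ is observable. Let $g'$ be the only nonzero row of $C$, and set $\Sigma_0=I$ and $DD'=gg'-A-A'$. Then $\hat P\equiv I$ and $A-LC=A-gg'$.

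The pair $(A-gg',g')$ is observable, so $A-gg'$ has finitely many complex eigenlines. None of them lies in the complexification of $\cS_0$. Indeed, $g\notin\cS_0$, so an eigenvector $a$ there would satisfy $g'a=0$, contrary to observability. Hence some real $b\perp\cS_0$ makes $(A-gg',b')$ observable.

Put $B=br'$, where $r$ is an eigenvector of $R$ with nonzero eigenvalue. Let $Q=\varepsilon Q_0$, where $Q_0$ is the orthogonal projector onto $\cS_0^\perp$, and let $H_1=\varepsilon\alpha I$ with $\alpha=0$ or $1$. As $\varepsilon\to0$,
\[
P(t)/\varepsilon\to(T-t+\alpha)Q_0
\]
uniformly. The first component of $O_t/\varepsilon$ therefore tends to an injective operator. Also, $\Cov x^\circ(t)$ tends to the controllability Gramian of $(A,g)$. Both determinants are nonzero for small $\varepsilon>0$, and Theorem \ref{t2} applies.

(ii) Let a controller of order $q$ have $\delta=0$, and take $t=T/2$. By (\ref{e2}), $O_t^x=O_t$ and $O_t\hat x(t)=-O_t^\xi\xi(t)$. Since $O_t$ is generically injective, $\Cov\hat x(t)$ has rank at most $q$.

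Let $b_0$ be the image under $B$ of a unit vector in $\ker R$, and let $\Phi$ be the transition matrix of $A+BK$. By (\ref{excess}), $u-K\hat x\in\ker R$. The pair $(\hat x,\xi)$ solves a linear equation with bounded coefficients driven by $\nu$. Hence $\hat x(t)=\int_0^t\kappa(\tau)d\nu(\tau)$, where
\[
\kappa(\tau)=\Phi(t,\tau)L(\tau)+\int_\tau^te^{A(t-r)}b_0\,\varphi(r,\tau)\,dr
\]
and $\varphi$ is bounded. For almost every $\tau$, $\kappa(\tau)$ lies in $\Range\Cov\hat x(t)$. So for almost every small $h$ there is a unit vector $(a_1,\dots,a_{q+1})$ with $\sum_ia_i\kappa(t-ih)=0$.

Put $\ell_j=\partial_\tau^j[\Phi(t,\tau)L(\tau)]_{\tau=t}$ and $\bar q=\min\{q,\sigma\}$. Let $\mathcal B$ be the span of the vectors $A^ib_0$ with $0\le i<\bar q$. It contains $A^ib_0$ for all $i<q$. Taylor expansion gives
\[
\sum_{j=0}^q\Big(\frac{(-h)^j}{j!}\sum_{i=1}^{q+1}a_i\,i^j\Big)\ell_j=O(h^{q+1})\quad\text{modulo }\mathcal B .
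\]
The Vandermonde matrix is invertible, so the coefficient vector has norm at least a constant times $h^q$. Letting $h\to0$ shows that the vectors
\begin{equation}\label{dep}
\ell_0,\dots,\ell_q,\qquad A^ib_0\quad(0\le i<\bar q)
\end{equation}
are linearly dependent.

It remains to show that these vectors are generically independent when $2q<n$. By analyticity, one example suffices. Take $A,g,D,\Sigma_0$ as in (i) and $Q=0$, so that $\ell_j=(-A)^jg$. Let $\psi$ be the characteristic polynomial of the skew-symmetric block, and choose $b_0=A^{\sigma-\bar q}\psi(A)g\in\cS_0$. The vectors (\ref{dep}) are then polynomials in $A$ applied to the cyclic vector $g$. Their degrees are $0,\dots,q$ and $n-\bar q,\dots,n-1$, which are distinct and less than $n$. So they are independent. \hfill$\blacksquare$

\begin{remark}
With one sensor, $\hat J_q=J^*$ for every $q\ge1$. Part (i) thus shows that the threshold $n-\rho$ in Theorem \ref{t1} cannot be lowered in general. Part (ii) shows that the limit in Lemma \ref{up} cannot be avoided. When $\sigma=n-1$, one state approaches the optimum, while at least $n/2$ states are generically needed to attain it.
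\end{remark}

\section{Conclusions}\label{s5}

We have studied how far the Kalman feedback form can be reduced in the irregular output feedback LQ problem with constant coefficients. For minimal problems, the least order of near-optimal linear controllers is $\max\{\rank C,n-\sigma+k\}$, and no increase of gain makes up for a missing state. The free inputs let the plant take over part of the controller's work, either by absorbing the estimate or by storing it. For orders $q\ge n-\rho$, the best fixed-order cost is the value of a convex scheduling problem.

For non-minimal problems we have proved only the two-sided bounds of Theorem \ref{t2}, and $J_q$ below the threshold of Theorem \ref{t1} remains open in general. The lower bounds concern linear controllers, and the construction places no limit on the energy of the free inputs.

\end{document}
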